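\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Occ}{\mathrm{Occ}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}

\title{The Critical Push-Pull Network with General Processing Times:
No Non-Idling Policy is Stabilizing Unless a Stream is Deterministic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the push-pull network two servers work without idling on two job streams, each with an unlimited supply of work. Nazarathy, Rojas-Nandayapa and Salisbury showed that the critical network with exponential processing times has no positive recurrent stationary policy, and conjectured the same for general processing times. We settle this for independent i.i.d.\ sequences of processing times with positive finite means. The critical network can be stabilized if one of its streams is entirely deterministic. In every other case, almost surely, the queues spend a vanishing fraction of time in any bounded set. This holds uniformly over all non-idling policies, including those that know every processing time in advance. With finite variances the same holds, in probability, for queue lengths of order $o(\sqrt t)$ over a horizon $t$, and this scale is sharp. We also give a general sufficient condition for non-stabilizability and apply it to critical even rings and two-server re-entrant lines.
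\end{abstract}

\section{Introduction}

A queueing network that draws its own work from an unlimited supply can sometimes keep all its servers busy without becoming congested. The basic example is the push-pull network of Kopzon and Weiss \cite{KW}. Its stability was studied in \cite{KNW,NW}, and that of larger networks of the same kind in \cite{GLNWZ}. For background on the stability of queueing networks see \cite{Bramson}.

The network has two servers, two queues and four operations. On stream~1, server~1 pushes new jobs into queue~1 (operation~1) and server~2 pulls them out (operation~2). On stream~2, server~2 pushes jobs into queue~2 (operation~3) and server~1 pulls them out (operation~4). The $n$th job of operation $k$ needs $\xi_k(n)\ge0$ units of time. The four sequences are independent, and each is i.i.d.\ with a positive finite mean. On stream $i$ the mean is $1/\lambda_i$ for the push and $1/\mu_i$ for the pull. The network is \emph{critical} if $\lambda_i=\mu_i$ for $i=1,2$. We call a stream \emph{deterministic} if each of its operations has an almost surely constant duration, and \emph{random} otherwise.

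Each operation treats its jobs one at a time, and an interrupted job resumes where it stopped. Let $T_k(t)$ be the time given to operation $k$ during $[0,t]$, and $n_k(t)$ the number of jobs it has completed. The queue lengths are
\[
Q_1(t)=Q_1(0)+n_1(t)-n_2(t),\qquad Q_2(t)=Q_2(0)+n_3(t)-n_4(t).
\]
A (non-idling) \emph{policy} assigns to each realization of the durations non-decreasing functions $T_k\ge0$ such that no empty queue is served and
\begin{equation}\label{eq:nonidle}
T_1(t)+T_4(t)=T_2(t)+T_3(t)=t .
\end{equation}
There is no restriction on the information it uses. In particular it may be \emph{clairvoyant}, that is, depend on all future durations. We write $|\cdot|$ for the $\ell^1$ norm of a vector and for the Lebesgue measure of a set, and put
\[
\Occ(t,K)=\sup_{\text{policies}}\big|\{u\in[0,t]:|Q(u)|\le K\}\big| .
\]

\begin{definition}\label{def:strong}
A network is {\bf strongly non-stabilizable} if for every initial state, with probability one, $\Occ(t,K)/t\to0$ as $t\to\infty$ for every $K$.
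\end{definition}

In such a network, $t^{-1}\int_0^t\Prob(|Q(u)|\le K)\,du\to0$ under every measurable policy. So no policy makes the queue lengths tight, and none gives a positive recurrent or positive Harris recurrent Markov description.

Stabilizing policies for non-critical rates are given in \cite{KNW,NW}. The critical case was left as a conjecture in \cite{KNW}. Nazarathy, Rojas-Nandayapa and Salisbury \cite[Theorem~2.1]{NRS} proved it for exponential durations and stationary deterministic policies, by finding a linear function of the queue lengths that is a martingale under each such policy. They remarked that the argument extends to randomized and non-stationary policies, and conjectured that their results hold for general processing times \cite[Section~4]{NRS}. We know of no earlier resolution of that conjecture.

Our main result, Theorem~\ref{thm:main}, proves the conjecture for the push-pull network with one necessary exception, that of a deterministic stream. It needs no moment beyond the mean, allows clairvoyant policies, and has the almost sure conclusion of Definition~\ref{def:strong}. For finite variances it also identifies $\sqrt t$ as the best achievable order of the queue lengths. A second result, Theorem~\ref{thm:general}, strengthens the rank criterion of \cite[Theorem~3.1]{NRS} in the same way. It settles the conjecture for the other two families in \cite{NRS}, again up to explicit deterministic exceptions.

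The linear functions that we use are those of \cite{NRS}, but for us they are not martingales. We write such a function as a sum of independent random walks, each run on a clock chosen by the policy, and show that no choice of clocks keeps the sum small. Mathieu \cite[Proposition~5.1]{Mathieu} proved a conclusion of the same type for clairvoyant policies in stochastic matching models. There the input is exogenous, and the comparison is with one walk whose clock is not controlled. Clairvoyant control of clocks can be powerful: it keeps two random walks on a large complete graph from colliding with positive probability \cite{Gacs,BSS}. A continuous relative of our obstruction is the theorem of Dalang and Mountford \cite{DM} that Jordan arcs in level sets of the Brownian sheet are nowhere differentiable.

Section~2 treats the push-pull network and contains the random walk argument. Section~3 gives the general criterion and its two applications. Section~4 has closing comments.

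\section{The Critical Push-Pull with Random Streams is Non-Stabilizable}

\begin{theorem}\label{thm:main}
Consider the critical push-pull network with any initial state.
\begin{enumerate}
\item[(a)] If both streams are random, the network is strongly non-stabilizable.
\item[(b)] If both streams are random and all durations have finite variance, then $\Occ(t,K_t)/t\to0$ in probability for every deterministic $K_t=o(\sqrt t)$. On the other hand, there is a non-anticipating policy under which $t^{-1/2}\max_{u\le t}|Q(u)|$, $t\ge1$, is tight.
\item[(c)] If a stream is deterministic, there is a non-anticipating policy under which the queue lengths are eventually constant.
\end{enumerate}
\end{theorem}

The proof bounds $\Occ$ by random variables that do not depend on the policy, and the convergence in (b) is meant in that sense.

We need a result on random walks. Let $S_1,\dots,S_d$ be independent random walks started at $0$, extended to $[0,\infty)$ by linear interpolation. Assume that the i.i.d.\ increments $X_i(n)$ of each $S_i$ are integrable, have mean zero, and are not almost surely zero. A \emph{path} is a function $y:[0,\infty)\to\R_+^d$ with non-decreasing coordinates and $\sum_iy_i(s)=s$. Its coordinates are 1-Lipschitz. Define
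\[
F(y)=\sum_{i=1}^dS_i(y_i),\qquad G=\{s:|F(y(s))|\le K\},\qquad
\Lambda_N(K)=\sup_{\text{paths}}|G\cap[0,N]| .
\]
Paths on $[0,N]$ form a compact set, so $\Lambda_N(K)$ is an upper semicontinuous, hence measurable, function of the walks. Throughout, $N$ is an integer.

\begin{proposition}\label{prop:walks}
(a) Almost surely, $\Lambda_N(K)/N\to0$ for every $K$.

(b) If the increments have finite variance and $K_N=o(\sqrt N)$ is deterministic, then $\Lambda_N(K_N)/N\to0$ in probability.
\end{proposition}

This is proved in Sections~\ref{sec:regular}--\ref{sec:proof}. Two simple facts will be used repeatedly. First, let $x(\cdot)$ be a continuous non-decreasing curve from $0$ with $\sum_ix_i\le N$, and suppose $|F(x(\cdot))|\le K$ on a compact parameter set $G'$. Parametrizing the curve by $\sum_ix_i$ shows that
\begin{equation}\label{eq:reparam}
\sum_i|x_i(G')|\le\Lambda_N(K).
\end{equation}
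Second, let $\xi(n)\ge0$ be i.i.d.\ and integrable. For measurable $Y\subset[0,N]$ and $H>0$,
\begin{equation}\label{eq:UI}
\int_Y\xi(\lceil x\rceil)\,dx\le H|Y|+\sum_{n\le N}\xi(n)\one\{\xi(n)>H\}.
\end{equation}
By the strong law of large numbers, a bound $o(N)$ on $|Y|$ thus gives a bound $o(N)$ on the integral, uniformly in $Y$. This is true both almost surely and in probability.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove (a) and the first claim of (b). Constants $C$ depend only on the network and its initial state.

\emph{Step 1: from a policy to a path.}
Let $\Xi_k$ be the linear interpolation of the partial sums of $\xi_k$. The \emph{progress} $y_k$ of operation $k$ is its number of completed jobs plus the completed fraction of its current job. Thus $T_k=\Xi_k(y_k)$ and $n_k=\lfloor y_k\rfloor$. We index the evolution by the total progress $s=\sum_ky_k$, so that $y$ is a path. (A job of duration zero is a stretch of $s$ during which time stands still.) By the strong law, almost surely for large $t$, the total progress by time $t$ is at most $N=\lceil Ct\rceil$ under every policy.

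Put $S_k(x)=\pm(x\,\E\xi_k-\Xi_k(x))$, with the plus sign for $k=1,4$ and the minus sign for $k=2,3$. By \eqref{eq:nonidle}, $T_1-T_2-T_3+T_4=0$. Together with criticality this gives
\begin{equation}\label{eq:identity}
\Big|\frac{Q_1}{\lambda_1}-\frac{Q_2}{\lambda_2}-\sum_kS_k(y_k)\Big|\le C .
\end{equation}
Call $k$ \emph{noisy} if $S_k$ is not almost surely the zero walk. Let $\Lambda_N$ refer to the walks of the noisy operations.

\emph{Step 2: noisy operations do little work while the queues are short.}
Fix $m\ge1$ and cut $[0,N]$ into at most $N/m+1$ windows of length at most $m$. In each window consider the values of $s$, reached by time $t$, at which $|Q|\le K$. If there are any, let $I$ be the smallest closed interval containing them. Write $[f]_I$ for the increment of a quantity $f$ over $I$; in particular $[t]_I$ is the time elapsed. The time in $[0,t]$ with $|Q|\le K$ is at most $\sum_I[t]_I$.

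Between $s$ and $s'$ the vector $Q$ changes by at most $C(1+|s-s'|)$. Hence $|Q|\le K+C$ at the endpoints of each $I$, and by \eqref{eq:identity}, $|\sum_kS_k(y_k)|\le C(K+m)$ throughout $I$. By \eqref{eq:reparam},
\[
\sum_{k\text{ noisy}}\ \sum_I[y_k]_I\le\Lambda_N\big(C(K+m)\big).
\]
For (a) keep $K$ and $m$ fixed. For (b) take $K=K_t$ and choose $m=m_t=o(\sqrt t)$ with $(K_t+1)/m_t\to0$. Proposition~\ref{prop:walks} and \eqref{eq:UI} give
\begin{equation}\label{eq:noisy}
\sum_I[y_k]_I=o(t)\quad\text{and}\quad\sum_I[T_k]_I=o(t)\qquad\text{for noisy }k .
\end{equation}
These bounds are uniform over policies. They hold almost surely in (a) and in probability in (b).

\emph{Step 3: the other operations.}
An operation $k$ that is not noisy has a constant duration, so the other operation $k'$ of its stream is noisy. At the endpoints of each $I$ we have $|y_k-y_{k'}|\le K+C$. Therefore $[T_k]_I\le C([y_{k'}]_I+K+1)$. Since $[t]_I=[T_1]_I+[T_4]_I$, we obtain
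\[
\Occ(t,K)\le o(t)+C(K+1)(N/m+1).
\]
Divide by $t$. Letting $t\to\infty$ and then $m\to\infty$ proves (a). The choice of $m_t$ proves the first claim of (b).

\emph{Step 4: a policy.}
Let server~1 always push, and let server~2 pull exactly when $Q_1>0$. Suppose the variances are finite. The functional central limit theorem for renewal processes gives $n_k(u)=T_k(u)/\E\xi_k+O_P(\sqrt t)$ uniformly in $u\le t$. Hence $Q_i(u)=\lambda_iT_3(u)+O_P(\sqrt t)$ for $i=1,2$. As $T_3$ increases only while $Q_1=0$, it follows that $T_3(t)=O_P(\sqrt t)$, which completes (b).

For (c) we may assume that stream~1 is deterministic. Under the same policy, $Q_1>0$ from time $1/\lambda_1$ on, and after that time the pushes and pulls of stream~1 finish simultaneously. Neither queue length changes again.
\end{proof}

\subsection{Regular Times}\label{sec:regular}

We prove Proposition~\ref{prop:walks}(a) by contradiction. A path that spends a positive fraction of its length in $G$ has many long stretches on which it is nearly straight and returns to $G$ often (Lemma~\ref{lem:regular}). There are too few nearly straight paths for one of them to avoid a likely pattern of increments (Lemma~\ref{lem:pattern}). We then exhibit patterns that prevent frequent returns to $G$.

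Fix a non-empty $J\subset\{1,\dots,d\}$, numbers $\rho,\varepsilon\in(0,1]$, and $0<u_0<u_1$. Given a path and $K$, call a time $s$ \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] There is $v\in[\rho,1]^J$ such that $|y_i(s+u)-y_i(s)-uv_i|<\varepsilon u$ for all $i\in J$ and $u\in[u_0,u_1]$.
\item[(R2)] $G$ meets $[s+u,s+(1+\varepsilon)u]$ for all $u\in[u_0,u_1]$.
\item[(R3)] The total variation of $\sum_{i\notin J}S_i(y_i(\cdot))$ on $[s,s+2u_1]$ is at most $1$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
The following holds for almost every realization of the walks. Suppose that $\limsup_N\Lambda_N(K)/N>0$ for some $K$. Then there are a non-empty set $J$, rationals $\rho,\delta\in(0,1]$, and paths $y^N$, indexed by an infinite set of integers $N$, with this property. For all $\varepsilon,\eta\in(0,1]$ there is $u_0$ such that, for every $u_1>u_0$ and all large $N$ in the index set, $y^N$ has a set $U\subset[0,N]$ of regular times for which $|U|\ge\delta N$ and the non-regular times in $U+[0,u_1]$ have measure at most $\eta N$.
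\end{lemma}

\begin{proof}
We use Krylov--Bogolyubov averaging and Birkhoff's ergodic theorem. Fix a realization for which the strong law holds for $|X_i|\one\{|X_i|>H\}$, for all $i$ and all integers $H$. Along a subsequence, choose paths $y^N$ whose sets $G^N$ have $|G^N\cap[0,N]|/N$ bounded away from zero.

Let $\Omega$ be the set of pairs $z=(y,g)$, where $y$ is a path and $g$ is non-decreasing and 1-Lipschitz with $g(0)=0$. It is a compact metric space under locally uniform convergence. The shifts $\theta_sz=z(s+\cdot)-z(s)$ are jointly continuous in $(s,z)$. Put $g^N(s)=|G^N\cap[0,s]|$ and $z^N=(y^N,g^N)$. Let $\pi_N$ be the law of $\theta_sz^N$ for $s$ uniform on $[0,N]$. Along a further subsequence, $\pi_N$ converges weakly to a shift-invariant law $\pi$ with $\E_\pi g(1)>0$.

By Birkhoff's theorem, $z(u)/u$ converges $\pi$-almost surely to a limit $(v,\gamma)$, with $\sum_iv_i=1$ and $\E_\pi\gamma>0$. The event $\{v_i=0\}$ is invariant, so $\E_\pi[y_i(n);v_i=0]=n\E_\pi[v_i;v_i=0]=0$. Thus $y_i\equiv0$ almost surely on that event. Consequently, for some non-empty $J$ and some rational $\rho>0$, the set
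\[
E=\{z:\ z(u)/u\to(v,\gamma),\ \ \gamma>0,\ \ v_i\ge\rho\text{ for }i\in J,\ \ y_i\equiv0\text{ for }i\notin J\}
\]
has $\pi(E)>0$. Note that $\theta_sE\subset E$. Take a positive rational $\delta\le\pi(E)/4$. We may assume $\eta\le\delta$.

Every $z\in E$ satisfies, for all large $u$,
\begin{equation}\label{eq:open}
|y_i(u)-uv_i|<\varepsilon u\quad(i\in J),\qquad g((1+\varepsilon)u)>g(u).
\end{equation}
So there are $u_0$ and a compact $\mathcal C\subset E$ with $\pi(E\setminus\mathcal C)<\eta/3$ such that \eqref{eq:open} holds on $\mathcal C$ for all $u\ge u_0$.

Given $u_1$, choose an integer $H\ge1$ with $4u_1\sum_i\E[|X_i|;|X_i|>H]<\eta/3$. Let $\mathcal O$ be the set of $z$ that satisfy \eqref{eq:open} on $[u_0,u_1]$ for some $v\in[\rho,1]^J$, and also satisfy $y_i(2u_1)<1/(2dH)$ for $i\notin J$. This set is open and contains $\mathcal C$. Let $\mathcal C_r$ be the closed $r$-neighbourhood of $\mathcal C$, and put $\mathcal C_r^+=\bigcup_{0\le s\le u_1}\theta_s\mathcal C_r$. As $r\downarrow0$, the compact sets $\mathcal C_r^+$ decrease to a subset of $E$. We can therefore fix $r>0$ with $\mathcal C_r\subset\mathcal O$ and $\pi(\mathcal C_r^+\setminus\mathcal O)<\eta/3$. By the portmanteau theorem, for large $N$,
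\begin{equation}\label{eq:port}
|\{s\le N:\theta_sz^N\in\mathcal C_r\}|\ge3\delta N,\qquad
|\{s\le N:\theta_sz^N\in\mathcal C_r^+\setminus\mathcal O\}|\le\eta N/3 .
\end{equation}

If $\theta_sz^N\in\mathcal O$, then $s$ satisfies (R1) and (R2), and increments of modulus at most $H$ contribute at most $1/2$ to the variation in (R3). The other increments contribute at most
\[
\Gamma(s)=\sum_i\int_{y_i^N(s)}^{y_i^N(s+2u_1)}|X_i(\lceil x\rceil)|\,\one\{|X_i(\lceil x\rceil)|>H\}\,dx .
\]
For each $x$, the set of $s$ with $y_i^N(s)<x\le y_i^N(s+2u_1)$ has measure at most $2u_1$. Hence
\[
\int_0^N\Gamma(s)\,ds\le2u_1\sum_i\ \sum_{n\le N+2u_1+1}|X_i(n)|\one\{|X_i(n)|>H\}.
\]
By the choice of $H$, $|\{s\le N:\Gamma(s)>1/2\}|\le\eta N/3$ for large $N$.

Take $U=\{s\le N:\theta_sz^N\in\mathcal C_r,\ \Gamma(s)\le1/2\}$. Its points are regular and $|U|\ge\delta N$. A non-regular time in $U+[0,u_1]$ lies in $(N,N+u_1]$, in the second set in \eqref{eq:port}, or in $\{s\le N:\Gamma(s)>1/2\}$. For large $N$ these sets have total measure at most $\eta N$.
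\end{proof}

\subsection{Unavoidable Patterns}

Put $B=\lceil30/\rho\rceil$ and $A=\lceil(B+7)/\rho\rceil$. A \emph{pattern} of integer scale $\ell\ge1$ is a family of Borel sets $\Pi_i\subset\R^{B\ell}$, $i\in J$. It \emph{occurs} at $b\in\Z_+^J$ if, for every $i\in J$, the block $(X_i(b_i+1),\dots,X_i(b_i+B\ell))$ belongs to $\Pi_i$. The probability of this event does not depend on $b$, and we call it the probability of the pattern. An \emph{encounter} of a path with the pattern is a pair $(\tau,b)$ such that the pattern occurs at $b$ and the following hold.
\begin{enumerate}
\item[(E1)] For $i\in J$, we have $b_i\le y_i(\tau)\le b_i+5\ell$ and $y_i(\tau+10\ell/\rho)\ge b_i+8\ell$.
\item[(E2)] $G$ meets both $[\tau,\tau+\ell]$ and $[\tau+10\ell/\rho,\tau+10\ell/\rho+\ell]$, and the total variation of $\sum_{i\notin J}S_i(y_i(\cdot))$ on $[\tau,\tau+B\ell]$ is at most $1$.
\end{enumerate}
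By (E1) and the Lipschitz property, the path stays in the blocks for some time:
\begin{equation}\label{eq:inside}
y_i(s)\in[b_i,b_i+B\ell]\qquad\text{for }i\in J,\ s\in[\tau,\tau+22\ell/\rho].
\end{equation}

\begin{lemma}\label{lem:pattern}
Given $J$ and $\rho,\delta,p\in(0,1]$, there is $\varepsilon\in(0,\rho/2]$ with the following property. Fix any pattern, of any scale $\ell$, with probability at least $p$. Then almost surely, for all large $N$, the next statement holds simultaneously for all paths, all $K$, all $u_0\le\ell$ and all $u_1\ge\ell/\varepsilon$.

If $U\subset[0,N]$ is a set of regular times with $|U|\ge\delta N$, then there are at least $p\delta N/(4A\ell)$ encounters $(\tau,b)$ with $[\tau,\tau+B\ell]\subset U+[0,u_1]$, whose blocks are pairwise disjoint in each walk.
\end{lemma}

\begin{proof}
Choose an integer $R\ge1$ with $(4eR^2A^2/\delta)^de^{-pR/8}\le1/2$. Put $\varepsilon=1/((R+1)A)$ and $k=\lceil\delta N/(2RA\ell)\rceil$. Cut the half-line into intervals of length $RA\ell$. The set $U$ meets at least $k$ intervals of one parity. So it contains times $s_1<\dots<s_k$ whose gaps are at least $RA\ell$. Put $\tau_{j,r}=s_j+rA\ell$ for $1\le r\le R$.

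Let $v^j$ be the vector in (R1) for $s_j$. For $i\in J$ define
\[
f_{j,i}=\lfloor y_i(s_j)/\ell\rfloor,\qquad w_{j,i}=\lfloor RAv^j_i\rfloor,\qquad
b_i^{j,r}=\ell\big(f_{j,i}+\lfloor rw_{j,i}/R\rfloor-1\big).
\]
For $\ell\le u\le(R+1)A\ell$, the error in (R1) and the length of the interval in (R2) are at most $\ell$. Each of the three roundings lowers $b_i^{j,r}$ by at most $\ell$. Hence $b_i^{j,r}\le y_i(\tau_{j,r})\le b_i^{j,r}+5\ell$. Also $y_i(\tau_{j,r}+10\ell/\rho)\ge y_i(\tau_{j,r})+8\ell$. So (E1) holds for $(\tau_{j,r},b^{j,r})$. Since $[\tau_{j,r},\tau_{j,r}+B\ell]\subset[s_j,s_j+\ell/\varepsilon]$, (E2) follows from (R2) and (R3) at $s_j$.

Between any two successive times $\tau_{j,r}$, each $y_i$ with $i\in J$ grows by at least $\rho A\ell-2\ell\ge(B+5)\ell$. Therefore the $kR$ blocks of each walk are disjoint. Likewise $f_{j,i}$ is strictly increasing in $j$.

The array $(b^{j,r})$ is determined by the integers $f_{j,i}\in[0,N/\ell]$ and $w_{j,i}\in[1,RA]$. For $N\ge\ell$, all arrays that arise in this way thus belong to a deterministic family of at most
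\[
\left[\binom{\lfloor N/\ell\rfloor+1}{k}(RA)^k\right]^{|J|}\le(4eR^2A^2/\delta)^{dk}
\]
arrays with disjoint blocks. For a fixed array in this family, the occurrences of the pattern at its $kR$ positions are independent. By Chernoff's bound, fewer than $pkR/2$ occur with probability at most $e^{-pkR/8}$. The probability that this happens for some array is at most $2^{-k}$, which is summable in $N$. Now apply the Borel--Cantelli lemma, noting that $pkR/2\ge p\delta N/(4A\ell)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:walks}}\label{sec:proof}

\begin{proof}[Proof of part (a)]
For each $J$ and each rational pair $\rho,\delta$, the argument below uses countably many deterministic patterns and laws of large numbers. Discard all the corresponding null sets, and that of Lemma~\ref{lem:regular}. Suppose that $\limsup\Lambda_N(K)/N>0$ for a remaining realization, and take $J,\rho,\delta$ and the paths from Lemma~\ref{lem:regular}. As in the classical theory of sums with infinite variance, we compare two truncated moments,
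\[
L(H)=\sum_{i\in J}\E[|X_i|;|X_i|>H],\qquad V(H)=\sum_{i\in J}\E[X_i^2;|X_i|\le H].
\]
As $H\to\infty$, both $L(H)$ and $V(H)/H^2$ tend to zero, while $V(H)$ is bounded away from zero. Since the increments have mean zero,
\begin{equation}\label{eq:drift}
\sum_{i\in J}\big|\E[X_i;|X_i|\le H]\big|\le L(H).
\end{equation}

\medskip\noindent\emph{Case 1: $\liminf_{H\to\infty}HL(H)/V(H)=0$.}
There are $H_n\to\infty$ and integers $\ell_n\to\infty$ such that
\[
\ell_nV(H_n)/H_n^2\to\infty,\qquad\ell_nL(H_n)/H_n\to0 .
\]
Put $h_n=(\ell_nV(H_n))^{1/2}$, so that $H_n=o(h_n)$. Along a subsequence, $\E[X_i^2;|X_i|\le H_n]/V(H_n)\to\sigma_i^2$ for $i\in J$. Some $\sigma_i$ is positive, say $\sigma_1$.

In $B\ell_n$ steps, the probability of an increment of modulus above $H_n$ is at most $B\ell_nL(H_n)/H_n\to0$. By \eqref{eq:drift}, the truncated increments have total mean $o(h_n)$. Donsker's theorem for triangular arrays with uniformly small summands now shows that $S_i(\ell_n\,\cdot)/h_n$ converges in law in $C[0,B]$ to a Brownian motion with variance parameter $\sigma_i^2$.

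With $\ell=\ell_n$ and $h=h_n$, consider the pattern
\begin{align*}
S_1(b_1+x)-S_1(b_1)&<h&&\text{for }x\in[0,6\ell],\\
S_1(b_1+x)-S_1(b_1)&>(2d+2)h&&\text{for }x\in[8\ell,B\ell],\\
|S_i(b_i+x)-S_i(b_i)|&<h&&\text{for }x\in[0,B\ell],\ i\in J\setminus\{1\}.
\end{align*}
These are open conditions which the limit processes satisfy with positive probability. So the pattern has probability at least some $p>0$ for all large $n$.

Take $\varepsilon$ from Lemma~\ref{lem:pattern}, and then $u_0$ from Lemma~\ref{lem:regular} with $\eta=1$. Choose a large $n$ with $\ell\ge u_0$ and $3h-1>2K$, and put $u_1=\ell/\varepsilon$. The two lemmas give an encounter for large $N$. By (E1), (E2) and \eqref{eq:inside}, there are $s',s''\in G$, both with the path inside the blocks, such that $y_1(s')\le b_1+6\ell$ and $y_1(s'')\ge b_1+8\ell$. Then
\[
F(y(s''))-F(y(s'))\ge(2d+1)h-2(d-1)h-1>2K,
\]
which contradicts the definition of $G$.

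\medskip\noindent\emph{Case 2: $V(H)\le C_0HL(H)$ for some $C_0$ and all large $H$.}
Here the obstacles are large jumps. Jumps of a single order of magnitude may be too rare to matter, so we use many orders together.

\emph{Choice of jump sizes.} Let $k$ be large and write $L=L(2^k)>0$. Put
\[
q_{i,j}=\Prob(2^j<|X_i|\le2^{j+1}),\qquad\nu_j=\sum_{i\in J}\E\min(4^{-j}X_i^2,1).
\]
Summing geometric series inside the expectations gives
\[
\sum_{j\ge k}2^j\nu_j\le2^{1-k}V(2^k)+4L\le(2C_0+4)L .
\]
Also $L/2\le\sum_{i\in J}\sum_{j\ge k}2^jq_{i,j}\le L$. Set $c=1/(4d(2C_0+4))$. The pairs with $q_{i,j}<c\nu_j$ contribute at most $L/4$ to this double sum. So there are an index in $J$, which we label $1$, and a finite set $\mathcal J$ of integers $j\ge k$, such that $q_j:=q_{1,j}$ satisfies
\begin{equation}\label{eq:select}
q_j\ge c\nu_j>0\quad(j\in\mathcal J),\qquad\frac{L}{5d}\le\sum_{j\in\mathcal J}2^jq_j\le L .
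\end{equation}
For $j\in\mathcal J$ define
\[
\kappa=\frac{c}{128d^2B},\qquad\ell_j=\Big\lfloor\frac{\kappa}{q_j}\Big\rfloor,\qquad m_j=\frac{\kappa2^j}{2L}.
\]
Then $\min_jm_j\to\infty$ as $k\to\infty$, and $m_j\le\kappa/(2q_j)$. For large $k$ it follows that
\begin{equation}\label{eq:scales}
1\le m_j\le\frac{\kappa}{2q_j}\le\ell_j,\qquad
\sum_{j\in\mathcal J}\frac{m_j}{\ell_j}\ge\frac1{10d},\qquad
\sum_{j\in\mathcal J}m_jq_j\le\frac12,\qquad
\frac{12m_jL}{\rho}\le\frac{2^j}{4}.
\end{equation}

\emph{The patterns.} Fix $j\in\mathcal J$ and write $H=2^j$, $\ell=\ell_j$, $m=m_j$ and $\beta_i=\E[X_i;|X_i|\le H]$. Call a string of at most $B\ell$ increments of $S_i$ \emph{calm} if they all have modulus at most $H$ and, after $\beta_i$ is subtracted from each, all partial sums have modulus at most $H/(8d)$. Apply Kolmogorov's inequality to the truncated increments, and a union bound to the others. A given string then fails to be calm with probability at most $64d^2B\ell\nu_j$, which is at most $1/2$ by \eqref{eq:select}.

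Pattern $j$ has scale $\ell$ and asks for two things. The blocks of the walks $i\in J\setminus\{1\}$ are calm. The block of walk~1 has an index $n\in(b_1+7\ell,b_1+8\ell]$ such that $H<|X_1(n)|\le2H$ and the deletion of $X_1(n)$ leaves a calm string. The $\ell$ choices of $n$ give disjoint events, so the pattern has probability at least
\[
\ell q_j2^{-d}\ge p:=\kappa2^{-d-1}.
\]

The number $p$ depends on neither $j$ nor $k$, so we can fix the parameters in the following order. Take $\varepsilon$ from Lemma~\ref{lem:pattern}. Put $c_1=p\delta/(40dA)$ and $\eta=c_1^2/4$. Take $u_0$ from Lemma~\ref{lem:regular}. Choose $k$ so large that \eqref{eq:select} and \eqref{eq:scales} hold, $2^k>4K+2$, and $m_j\ge2u_0$ for all $j\in\mathcal J$. Finally put $u_1=\max_j\ell_j/\varepsilon$. For large $N$ let $U$ be as in Lemma~\ref{lem:regular}, and apply Lemma~\ref{lem:pattern} to each of the finitely many patterns.

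\emph{An encounter forces non-regular times.} Consider an encounter $(\tau,b)$ with pattern $j$, with its jump at index $n$. Put $I_n=[n-1-2m,\,n-1-m]$. This interval lies in $[b_1+5\ell,b_1+8\ell]$. By (E1), each $x\in I_n$ equals $y_1(s)$ for some $s\in[\tau,\tau+10\ell/\rho]$. We claim that $s$ is not regular.

Suppose it is. Then (R2), with $u=m/2$ and with $u=6m/\rho$, gives times
\[
s'\in G\cap[s,s+m],\qquad s''\in G\cap[s+6m/\rho,\,s+12m/\rho].
\]
We have $y_1(s')\le x+m\le n-1$. By (R1) and $\varepsilon\le\rho/2$, we have $y_1(s'')\ge x+3m\ge n$. So the whole jump is traversed between $s'$ and $s''$, and by \eqref{eq:inside} the path stays in the blocks meanwhile. The centred calm strings change $F$ by at most $d\cdot2H/(8d)$. Their centring terms change it by at most $12mL/\rho$, by \eqref{eq:drift}. Using (R3) and \eqref{eq:scales},
\[
|F(y(s''))-F(y(s'))|\ge H-\frac H4-\frac H4-1>2K .
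\]
This is impossible for $s',s''\in G$, and the claim follows.

\emph{Counting.} Take all the encounters supplied by Lemma~\ref{lem:pattern}, for all $j\in\mathcal J$. Their jump indices are distinct: for one $j$ the blocks are disjoint, and for different $j$ the jump sizes differ. By \eqref{eq:scales},
\[
\sum_n|I_n|\ge\frac{p\delta N}{4A}\sum_{j\in\mathcal J}\frac{m_j}{\ell_j}\ge c_1N .
\]
Let $Y$ be the union of these intervals. By the claim, $Y$ lies in the image under $y_1$ of the non-regular times in $U+[0,u_1]$. Since $y_1$ is 1-Lipschitz, $|Y|\le\eta N$ and $Y\subset[0,N+u_1]$.

It remains to bound the overlaps. For $x\ge0$, let $Z(x)$ be the number of all indices $n$ such that, for some $j\in\mathcal J$,
\[
2^j<|X_1(n)|\le2^{j+1}\quad\text{and}\quad x\in[n-1-2m_j,\,n-1-m_j].
\]
This does not depend on the path. It is a sum over $n$ of independent indicators, with mean at most $\sum_j(m_j+1)q_j\le1$. Hence $\E Z(x)^2\le2$. The sequence $\int_r^{r+1}Z^2$, $r=0,1,\dots$, is stationary and finitely dependent. By the strong law, $\int_0^{N+u_1}Z^2\le3N$ for large $N$. The Cauchy--Schwarz inequality now gives
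\[
c_1N\le\int_YZ(x)\,dx\le\sqrt{3\eta}\,N<c_1N,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $W_1,\dots,W_d$ be independent Brownian motions with the variances of the increments. Define $\Lambda^W$ like $\Lambda$, with $W_i$ in place of $S_i$. We use Skorokhod's embedding of simple random walk. Let $\phi_i(0)=0$, and let $\phi_i(n)$ be the first time after $\phi_i(n-1)$ at which $W_i$ has moved by $1$. The increments of $\phi_i$ are i.i.d., positive and integrable, and $\tilde S_i(n)=W_i(\phi_i(n))$ is a simple random walk. After linear interpolation of $\phi_i$ and $\tilde S_i$, we have $|W_i(\phi_i(x))-\tilde S_i(x)|\le2$ for all $x$.

Given a path $y$, put $x_i=\phi_i^{-1}(y_i)$ and $G'=\{s\le N:|\sum_iW_i(y_i(s))|\le1\}$. Almost surely for large $N$, we have $\sum_ix_i(N)\le CN$ for all paths. On $G'$ we have $|\sum_i\tilde S_i(x_i)|\le1+2d$. Part (a) and \eqref{eq:reparam} give $\sum_i|x_i(G')|=o(N)$. Then \eqref{eq:UI}, applied to the increments of $\phi_i$, gives $|G'|=\sum_i|y_i(G')|=o(N)$, uniformly over paths.

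Thus $\Lambda^W_N(1)/N\to0$ almost surely. By Brownian scaling this variable has the law of $\Lambda_1^W(N^{-1/2})$. Since $\Lambda_1^W(r)$ is monotone in $r$, it tends to zero almost surely as $r\downarrow0$.

By Donsker's theorem and Skorokhod's representation theorem, we can couple the rescaled walks with the $W_i$ so that
\[
e_N=\sum_i\sup_{x\le1}\big|N^{-1/2}S_i(Nx)-W_i(x)\big|\to0\quad\text{in probability}.
\]
Then $\Lambda_N(K_N)/N\le\Lambda_1^W(K_N/\sqrt N+e_N)$, which tends to zero in probability.
\end{proof}

\section{Generalizations}

Steps 1 and 2 in the proof of Theorem~\ref{thm:main} rely on a linear function of the queues that has no drift under any action. We now state this as a criterion, in a version of the homogeneous controlled networks of \cite[Section~3]{NRS} that allows general durations.

There are $M$ queues and $d$ operations. The $n$th job of operation $k$ needs $\xi_k(n)\ge0$ units of processing. On completion it adds $\bzeta_k(n)\in\Z^M$ to the queue vector $Q$. The pairs $(\xi_k(n),\bzeta_k(n))$ are i.i.d.\ in $n$, and the sequences of different operations are independent. We assume that $0<\E\xi_k<\infty$ and that $\bzeta_k$ is bounded. The two members of a pair may be dependent.

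An \emph{action} is a vector $a\in\R_+^d$, where $a_k$ is the speed at which operation $k$ is processed. The set $\mathcal A$ of actions is finite. A policy, possibly clairvoyant, chooses the time $t_a(t)$ spent on each action during $[0,t]$. These functions are non-negative and non-decreasing, $\sum_at_a(t)=t$, and $T_k=\sum_aa_kt_a$. Constraints such as not serving an empty queue only shrink the class of policies. We define $\Occ$ and strong non-stabilizability as before.

Put $\bdelta_k=\E\bzeta_k/\E\xi_k$. The drift of action $a$ is $\bDelta_a=\sum_ka_k\bdelta_k$. Following \cite{NRS}, let $\mathbf D$ be the matrix with rows $\bDelta_a'$. Given $\balpha\in\R^M$, call operation $k$ \emph{noisy} if $\balpha'(\bzeta_k-\bdelta_k\xi_k)$ is not almost surely zero. Call an action \emph{quiet} if $a_k=0$ for every noisy $k$.

\begin{theorem}\label{thm:general}
Suppose that $\mathbf D\balpha=\mathbf0$ has a solution for which $\mathbf0$ is not a convex combination of the drifts of quiet actions. Then the network is strongly non-stabilizable. If in addition all durations have finite variance, then $\Occ(t,K_t)/t\to0$ in probability for every deterministic $K_t=o(\sqrt t)$.
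\end{theorem}

\begin{proof}
For $\bbeta\in\R^M$, let $S_k^{\bbeta}$ be the interpolated walk with the mean zero increments $\bbeta'(\bzeta_k(n)-\bdelta_k\xi_k(n))$. Define the progress $y_k$ as before. Since $T_k=\Xi_k(y_k)$ and the $\bzeta_k$ are bounded,
\begin{equation}\label{eq:general}
\Big|\bbeta'Q-\sum_kS_k^{\bbeta}(y_k)-\sum_at_a\,\bbeta'\bDelta_a\Big|\le C,
\end{equation}
where $C$ may depend on $\bbeta$. For $\bbeta=\balpha$ the last sum vanishes, and \eqref{eq:general} takes the place of \eqref{eq:identity}. Also $T_k\le Ct$. Steps 1 and 2 in the proof of Theorem~\ref{thm:main} therefore apply, with the same choices of $N$, $m$ and the intervals $I$, and they give \eqref{eq:noisy}. Hence $\sum_I[t_a]_I=o(t)$ for every action that is not quiet. If there are no quiet actions, we are done.

Otherwise, by the separation theorem there is $\bbeta$ with $\bbeta'\bDelta_a\ge1$ for all quiet $a$. Take increments in \eqref{eq:general} over each $I$ and add them. Since $|Q|\le K+C$ at the endpoints,
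\[
\sum_I[t]_I\le o(t)+C(K+1)(N/m+1)+\sum_k\sum_I\big|[S_k^{\bbeta}(y_k)]_I\big| .
\]
Only the last term is new. Fix $k$, write $S=S_k^{\bbeta}$ with increments $X(n)$, and fix positive integers $\ell$ and $H$. The intervals $y_k(I)\subset[0,N]$ have disjoint interiors. Each consists of whole cells $[(r-1)\ell,r\ell]$ and a remainder of length at most $2\ell$. By \eqref{eq:UI},
\[
\sum_I\big|[S(y_k)]_I\big|\le\sum_{r\le N/\ell}|S(r\ell)-S((r-1)\ell)|+2\ell H\Big(\frac Nm+1\Big)+\sum_{n\le N}|X(n)|\one\{|X(n)|>H\}.
\]
The right side does not depend on the policy. Divide it by $N$ and let $t\to\infty$, with $m\to\infty$ afterwards for the first assertion and $m=m_t\to\infty$ for the second. The limit is almost surely $\E|S(\ell)|/\ell+\E[|X|;|X|>H]$. This is arbitrarily small for large $\ell$ and $H$, and both assertions follow.
\end{proof}

The discrete time networks of \cite[Theorem~3.1]{NRS} are the special case with one operation for each action, run at unit speed, and all durations equal to one. The non-degeneracy condition of that theorem says that every operation is noisy, so no action is quiet. Theorem~\ref{thm:general} therefore contains that result.

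\subsection{Even Rings}

In the push-pull ring \cite{GLNWZ,NRS} there are $M$ servers and $M$ streams, indexed modulo $M$. Server $i$ either pushes stream $i$, with mean duration $1/\lambda_i$, or pulls stream $i-1$, with mean duration $1/\mu_{i-1}$. An action runs one operation of each server at unit speed. The ring is critical if $\lambda_i=\mu_i$ for all $i$.

\begin{theorem}
Consider a critical ring with $M$ even. If at least one odd-numbered stream and at least one even-numbered stream are random, then the conclusions of Theorem~\ref{thm:general} hold, the second under finite variances. Otherwise, from any initial state with no empty queue, some policy keeps the queue lengths constant.
\end{theorem}

\begin{proof}
Take $\alpha_i=(-1)^i/\lambda_i$, which up to sign is the vector of \cite[Lemma~3.4]{NRS}. Both operations $k$ of server $i$ have $\balpha'\bdelta_k=(-1)^i$. As $M$ is even, $\mathbf D\balpha=\mathbf0$. An operation is noisy exactly when its duration is not constant.

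Suppose that a convex combination of quiet actions has zero drift. It gives the same fraction of time $f_i$ to the push and to the pull of stream $i$, and $f_i=0$ if that stream is random. Server $i$ is always busy, so $f_{i-1}+f_i=1$. Thus $f_i$ depends only on the parity of $i$. It is then zero for both parities, which is impossible. So Theorem~\ref{thm:general} applies.

If all streams of one parity are deterministic, run the push and the pull of each of them forever. This occupies every server, and the two operations of each such stream always finish together.
\end{proof}

\subsection{Two-Server Re-entrant Lines}

Now let two servers process finitely many streams, as in \cite[Section~3.2]{NRS}. Stream $i$ consists of operations $(i,0),\dots,(i,r_i)$, with $r_i\ge1$. Operation $(i,0)$ draws on an unlimited supply, and each later operation serves a queue fed by its predecessor. Operation $(i,j)$ belongs to server $\sigma(i,j)\in\{1,2\}$ and has mean duration $1/\mu_{i,j}$. An action runs one operation of each server at unit speed. The network is critical if
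\begin{equation}\label{eq:crit}
\sum_{j=0}^{r_i}(-1)^{\sigma(i,j)}/\mu_{i,j}=0\qquad\text{for every stream }i.
\end{equation}

\begin{theorem}
Consider a critical network of re-entrant lines on two servers. If every stream is random, then the conclusions of Theorem~\ref{thm:general} hold, the second under finite variances. Otherwise, from any initial state with no empty queue, some policy keeps the queue lengths bounded.
\end{theorem}

\begin{proof}
As in \cite[Theorem~3.5]{NRS}, give the queue served by $(i,j)$ the weight
\[
\alpha_{(i,j)}=\sum_{j'<j}(-1)^{\sigma(i,j')}/\mu_{i,j'} .
\]
Then $\balpha'\bdelta_{(i,j)}=(-1)^{\sigma(i,j)}$ for every operation; for $j=r_i$ this uses \eqref{eq:crit}. So $\mathbf D\balpha=\mathbf0$, and the noisy operations are those with non-constant duration. A convex combination of actions with zero drift gives the same throughput to all operations of a stream. This throughput is positive for at least one stream, and that stream has a noisy operation. So the actions cannot all be quiet, and Theorem~\ref{thm:general} applies.

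If a stream is deterministic, let each server cycle through its operations of that stream, completing one job of each per cycle. By \eqref{eq:crit} the two cycles have equal length. In every cycle each queue of the stream starts non-empty, gains one job and loses one job. The policy is therefore feasible and the queues stay bounded.
\end{proof}

\section{Closing Comments}

For the critical push-pull network, the only feature of the distributions that matters for stabilizability is whether a stream is deterministic. Knowledge of the future does not change this. When both streams are random and the variances are finite, it also does not lower the order $\sqrt t$ of the queue lengths.

Our conclusions concern fractions of time. They cannot be replaced by $|Q(t)|\to\infty$, since null recurrent policies exist in the exponential case \cite{KNW}. The proof of Lemma~\ref{lem:regular} uses compactness, so it gives no rate at which $\Occ(t,K)/t$ decays. We have also not determined the analogue of the scale $\sqrt t$ for infinite variances.

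Finally, Lemma~\ref{lem:pattern} uses the independence of the sequences belonging to different operations. Networks in which the successive processing times of one job are dependent are not covered here.

\begin{thebibliography}{99}

\bibitem{BSS} R.~Basu, V.~Sidoravicius, A.~Sly, Scheduling of non-colliding random walks, arXiv:1411.4041.

\bibitem{Bramson} M.~Bramson, Stability of Queueing Networks, Springer, 2008.

\bibitem{DM} R.~C. Dalang, T.~Mountford, Nondifferentiability of curves on the Brownian sheet, Annals of Probability 24 (1996) 182--195.

\bibitem{Gacs} P.~G\'acs, Clairvoyant scheduling of random walks, arXiv:math/0109152.

\bibitem{GLNWZ} Y.~Guo, E.~Lefeber, Y.~Nazarathy, G.~Weiss, H.~Zhang, Stability of multi-class queueing networks with infinite virtual queues, Queueing Systems 76 (2014) 309--342.

\bibitem{KNW} A.~Kopzon, Y.~Nazarathy, G.~Weiss, A push-pull network with infinite supply of work, Queueing Systems 62 (2009) 75--111.

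\bibitem{KW} A.~Kopzon, G.~Weiss, A push pull queueing system, Operations Research Letters 30 (2002) 351--359.

\bibitem{Mathieu} F.~Mathieu, Online stochastic matchings: stability on hypergraphs, arXiv:2607.18935.

\bibitem{NRS} Y.~Nazarathy, L.~Rojas-Nandayapa, T.~S. Salisbury, Non-existence of stabilizing policies for the critical push-pull network and generalizations, arXiv:1208.5872.

\bibitem{NW} Y.~Nazarathy, G.~Weiss, Positive Harris recurrence and diffusion scale analysis of a push pull queueing network, Performance Evaluation 67 (2010) 201--217.

\end{thebibliography}
\end{document}
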